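\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\allowdisplaybreaks

\begin{document}

\title{Age-of-Information Distributions for $GI/GI/1$ Queues in the Presence of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status updates that pass through an infinite-buffer $GI/GI/1$ queue in which each transmission succeeds independently with probability $p>0$. For the $M/M/1$ case, Chen and Huang computed the mean peak age-of-information (PAoI) under five policies. We determine the stationary distributions of both the age and the peak age under all five, for general inter-arrival and service times with finite means. First-Come-First-Served (FCFS) is treated at loads below one. Preemptive Last-Come-First-Served (LCFS) and preemptive retransmission are treated at any load, provided a service can finish before the next arrival. Non-preemptive LCFS is treated at loads below one, and in its saturated version at other loads. The saturated queue and non-preemptive retransmission require one non-lattice input distribution. The formulas are expressed through Spitzer's series for one random walk and the arrival renewal process, and become closed forms in one scalar root for Poisson arrivals. To our knowledge, the result for non-preemptive LCFS is new even when $p=1$.
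\end{abstract}

\section{Introduction}
A remote monitor acts on the latest status update it has received, so its performance depends on how old that update is. \emph{Age-of-information} (AoI) \cite{kaul} records this quantity over time, and \emph{peak age-of-information} (PAoI) \cite{costa} records its value just before each refresh. A mean value of either one is often insufficient. The probability of exceeding a deadline, for example, requires the distribution.

Chen and Huang \cite{chen} introduced delivery errors into the queueing model of AoI. For the $M/M/1$ queue they found the mean PAoI under FCFS, under LCFS with and without preemption, and under retransmission with and without preemption. Later work obtained distributions in related models. For error-free delivery, Inoue et al.\ \cite{inoue} solved the $GI/GI/1$ queue under FCFS and preemptive LCFS. They solved non-preemptive LCFS for $M/GI/1$ and $GI/M/1$, where one input is memoryless. Systems with at most one waiting place are studied in \cite{kesidis,kesidis2,champati}, and \cite{cao} treats slotted FCFS queues with general inputs and a finite buffer. With errors, \cite{najm} analyzes bufferless $M/G/1/1$ systems with hybrid ARQ, and \cite{dogan} computes the AoI and PAoI distributions of a bufferless multi-source $M/PH/1/1$ system.

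These results do not cover an infinite buffer together with errors. When $p=1$, an overtaken packet is useless, so preemptive LCFS is effectively bufferless. When $p<1$, a packet at any depth in the buffer can still refresh the monitor. Under FCFS, lost packets occupy the server, so one cannot simply thin the arrivals.

In this paper we find the AoI and PAoI distributions for the model of \cite{chen} with \emph{both} exponential assumptions removed. Theorem \ref{th:fcfs} covers FCFS at load $\rho<1$. Theorem \ref{th:pre} covers preemptive LCFS at any load, provided a service can finish before the next arrival. Theorem \ref{th:non}, the main result, covers non-preemptive LCFS at $\rho<1$, and extends \cite{inoue} even when $p=1$. With finite second moments it gives the following identity for the mean AoI:
\[
A^{LCFS,non}=A^{FCFS}-\rho\,\E\{J\}.
\]
Here $J$ is the last epoch in $[0,(W-M)^+]$ of an independent copy of the arrival process, $W$ is the FCFS waiting time, and $M$ is the maximum of a geometrically stopped random walk. It follows that the gain of non-preemptive LCFS over FCFS is nondecreasing in $p$ and vanishes as $p\to0$. Theorem \ref{th:sat} treats the saturated queue at $\rho\ge1$ when one input is non-lattice.

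The two retransmission policies need only known ideas, and we include them for comparison. For finite variances and one non-lattice input, we show that as $p\to0$ the gain in mean AoI of non-preemptive retransmission over non-preemptive LCFS has order $1/p$ if $\rho<1$. In the saturated queue it has order $1/\sqrt p$ if $\rho=1$ and stays bounded if $\rho>1$.

Section \ref{sec:model} gives the model and two tools. Sections \ref{sec:fcfs} to \ref{sec:rtnon} analyze the five policies in turn. Section \ref{sec:num} gives closed forms and numerical values, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
Packet $n\in\mathbb Z$ is generated and joins the queue at time $a_n$, with $a_0=0$. The inter-arrival times $X_n\triangleq a_{n+1}-a_n$ are i.i.d.\ copies of $X>0$, with mean $1/\lambda<\infty$. Service times are i.i.d.\ copies of $S>0$, with mean $1/\mu<\infty$. Each completed transmission succeeds independently with probability $p\in(0,1]$, and there is no feedback. Arrivals, service times and errors are mutually independent. Put $q\triangleq1-p$ and $\rho\triangleq\lambda/\mu$. If a completion and an arrival coincide, the completion occurs first, and the next packet is selected after the arrival.

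For a nonnegative random variable $Z$, write $Z^*(s)\triangleq\E\{e^{-sZ}\}$. The equilibrium variables $X_e$ and $S_e$ are defined by
\[
X_e^*(s)=\lambda(1-X^*(s))/s,\qquad S_e^*(s)=\mu(1-S^*(s))/s.
\]
We write $\E\{Z;F\}$ for $\E\{Z\mathbf 1_F\}$.

All systems are stationary. Non-preemptive LCFS with $\rho\ge1$ is taken in its \emph{saturated} version, which has an infinite backlog of old packets. In that system, and under non-preemptive retransmission, the server is always busy, and the service starts form a stationary renewal process independent of the arrivals. For these two systems we assume that $X$ or $S$ is non-lattice. One of the two renewal processes is then mixing, so they are jointly ergodic \cite[Ch.~12]{daley}. The other systems are ergodic because they are functions of i.i.d.\ sequences.

The age at time $t$ is $t$ minus the generation time of the newest delivered packet. Let $\Delta$ have its time-average distribution, and let $\Delta_P$ have the long-run distribution of its peaks. Their means, possibly infinite, are $A$ and $A_P$.

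Let $T_n$ be the first time at which some packet of index at least $n$ is delivered, and put $L_n\triangleq T_n-a_n$. The set of \emph{informative} packets is $\Psi\triangleq\{n:T_n<T_{n+1}\}$. Define
\[
h(s)\triangleq\E\{e^{-sL_0};\,0\in\Psi\}.
\]
The following lemma is the general formula of \cite[Theorem 10]{inoue}, indexed by all packets instead of the informative ones. The same forward-looking view of age is used in \cite{cao}.

\begin{lemma}\label{lem:age}
Suppose $(X_n,L_n)_n$ is stationary and ergodic with $L_0<\infty$ a.s. Then, for $s>0$,
\begin{align}
\Delta^*(s)&=\frac\lambda s\,\E\{(1-e^{-sX_{-1}})e^{-sL_0}\},&
A&=\E\{X_e\}+\lambda\E\{X_{-1}L_0\},\label{eq:age}\\
\Delta_P^*(s)&=\frac{h(s)-s\Delta^*(s)/\lambda}{h(0)},&
A_P&=\frac{1/\lambda-h'(0+)}{h(0)}.\label{eq:peak}
\end{align}
If $L_0$ is independent of $X_{-1}$, then $\Delta^*(s)=X_e^*(s)L_0^*(s)$.
\end{lemma}
\begin{proof}
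The differences $T_{n+1}-T_n=X_n+L_{n+1}-L_n$ are nonnegative, stationary and ergodic, so $T_n/n\to\E\{T_1-T_0\}$ a.s. Since $L_n/n\to0$ in probability, this limit is $1/\lambda$. In particular $h(0)>0$.

On $[T_n,T_{n+1})$ the age is $t-a_n$, and it rises from $L_n$ to $X_n+L_{n+1}$. The ergodic theorem gives
\begin{equation}\label{eq:cycle}
\Delta^*(s)=\frac\lambda s\,\E\{e^{-sL_0}-e^{-s(X_0+L_1)}\}.
\end{equation}
Shifting the index in the second term proves the transform in \eqref{eq:age}. This transform equals $\lambda\E\{\int_0^{X_{-1}}e^{-s(x+L_0)}dx\}$, which gives $A$ and the last assertion.

The difference in \eqref{eq:cycle} vanishes unless $0\in\Psi$, and in that case $X_0+L_1$ is the next peak. Hence $s\Delta^*(s)/\lambda=h(s)-h(0)\Delta_P^*(s)$. Finally, $h(0)A_P=\E\{L_0;0\in\Psi\}+\E\{T_1-T_0\}$.
\end{proof}

Our second tool is a random walk. Let $\bar X_n$ and $\bar S_n$ be the partial sums of independent copies of $X$ and $S$, with $\bar X_0=\bar S_0=0$. Let $\Gamma$ be independent of them, with $\PP(\Gamma=n)=pq^n$ for $n\ge0$. Define
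\begin{gather*}
Y_n\triangleq\bar X_n-\bar S_n,\qquad B\triangleq\bar S_{\Gamma+1},\qquad M\triangleq\max_{0\le n\le\Gamma}Y_n,\\
N\triangleq\min\{n\ge1:Y_n\ge0\},\qquad
\phi(s,z)\triangleq\E\{q^{N-1}e^{-s\bar S_N-zY_N}\}.
\end{gather*}
Here $0^0=1$, and expectations involving $N$ are restricted to $N<\infty$. In queueing terms, $N$ is the number of packets in a busy period, $\bar S_N$ is its length, and $Y_N$ is the idle time after it. The variable $B$ is the total service time up to the first success, so
\[
B^*(s)=\frac{pS^*(s)}{1-qS^*(s)},\qquad \E\{B\}=\frac1{p\mu}.
\]

\begin{lemma}\label{lem:walk}
For $s,z\ge0$,
\begin{align}
1-q\phi(s,z)&=\exp\Big(-\sum_{n\ge1}\frac{q^n}{n}\E\{e^{-s\bar S_n-zY_n};Y_n\ge0\}\Big),\label{eq:spitzer}\\
\E\{e^{-sB-zM}\}&=B^*(s)\frac{1-q\phi(s,0)}{1-q\phi(s,z)}.\label{eq:BM}
\end{align}
In particular, $\E\{M\}=\sum_{n\ge1}q^n\E\{Y_n^+\}/n$.
\end{lemma}
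\begin{proof}
The Spitzer--Baxter identity \cite{spitzer}, \cite[Ch.~XVIII]{feller} states that, for any random walk and $0\le r<1$,
\[
1-\E\{r^Ne^{-zY_N}\}=\exp\Big(-\sum_{n\ge1}\frac{r^n}{n}\E\{e^{-zY_n};Y_n\ge0\}\Big).
\]
Reweight the law of $S$ by $e^{-sS}/S^*(s)$ and take $r=qS^*(s)$ to obtain \eqref{eq:spitzer}.

Denote the left side of \eqref{eq:BM} by $F(z)$. On $\{N>\Gamma\}$ we have $M=0$. On $\{N\le\Gamma\}$, the pair $(B,M)$ is $(\bar S_N,Y_N)$ plus an independent copy of $(B,M)$, because $\Gamma$ is memoryless. Thus $F(z)=\E\{e^{-sB};N>\Gamma\}+q\phi(s,z)F(z)$. The first term on the right does not depend on $z$, and $F(0)=B^*(s)$ determines it. Differentiating in $z$ at $s=z=0$ gives $\E\{M\}$.
\end{proof}

For $\rho<1$, let $W$ be the stationary FCFS waiting time. The same walk gives its law \cite{spitzer,asmussen}:
\[
W^*(s)=\exp\Big(-\sum_{n\ge1}\frac1n\E\{1-e^{-sY_n^-}\}\Big),\qquad
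\E\{W\}=\sum_{n\ge1}\frac{\E\{Y_n^-\}}n,
\]
where $y^-=\max(-y,0)$. The mean is finite if $\E\{S^2\}<\infty$. In the formulas below, $X$, $S$, $X_e$, $S_e$, $W$ and the pair $(B,M)$ are mutually independent.

\section{AoI and PAoI under FCFS}\label{sec:fcfs}
Let $\rho<1$. Packet $n$ starts service at $u_n=a_n+W_n$ and finishes at $v_n$, where
\begin{equation}\label{eq:lindley}
v_n=u_n+S_n,\qquad u_{n+1}=\max(v_n,a_{n+1}).
\end{equation}
The waiting time $W_n\eqd W$ is a function of $(X_i,S_i)_{i<n}$.

\begin{theorem}\label{th:fcfs}
Under FCFS with $\rho<1$,
\begin{equation}\label{eq:fcfs}
\Delta_P\eqd B+\max(W+S,\,X+M),\qquad
\Delta^*(s)=\frac{\lambda p}{s}\big[W^*(s)S^*(s)-\Delta_P^*(s)\big].
\end{equation}
The means are $A_P^{FCFS}=\frac1{p\lambda}+\E\{W\}+\frac1\mu$ and
\begin{equation}\label{eq:fcfsmean}
A^{FCFS}=\E\{X_e\}+\frac1{p\mu}+\lambda\E\{X\max(W+S-X,\,M)\}.
\end{equation}
\end{theorem}
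\begin{proof}
Build the walk from $X_0,X_1,\dots$ and $S_0,S_1,\dots$, and let $\Gamma$ be the least nonnegative index of a successful packet. Iterating \eqref{eq:lindley} gives $v_n=\bar S_{n+1}+\max(W_0,Y_0,\dots,Y_n)$. Since $W_0=(W_{-1}+S_{-1}-X_{-1})^+$ and $M\ge0$,
\[
L_0=v_\Gamma=B+\max(W_{-1}+S_{-1}-X_{-1},\,M).
\]
Packet $-1$ is informative exactly when it succeeds. This event is independent of the ensuing peak $X_{-1}+L_0$, which gives the law of $\Delta_P$. Likewise $h(s)=pW^*(s)S^*(s)$. Lemma \ref{lem:age} gives the remaining formulas.
\end{proof}

\section{AoI and PAoI under LCFS with Preemptive Priority}\label{sec:pre}
Here the server always works on the newest packet present, and interrupted services are later resumed. We assume $\PP(S\le X)>0$, since otherwise no service ever finishes. The load is arbitrary.

\subsection{Analyzing a Service Process}
Older packets do not affect packet $n$, so its sojourn is a busy period. Its \emph{block} consists of the packets $n,\dots,n+N_n-1$, where
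\[
N_n\triangleq\min\{k\ge1:S_n+\dots+S_{n+k-1}\le X_n+\dots+X_{n+k-1}\}.
\]
The other packets of the block depart before $n$, and all later packets depart after $n$. Hence $n\in\Psi$ if and only if $N_n<\infty$, packet $n$ succeeds, and every other packet of its block is lost. It follows that
\begin{equation}\label{eq:hpre}
h(s)=p\phi(s,0),\qquad \E\{e^{-sa_{N_0}};0\in\Psi\}=p\phi(s,s).
\end{equation}
Since $h(0)\ge p\PP(S\le X)>0$, ergodicity shows that $\nu\triangleq\min\{n\ge0:n\in\Psi\}$ is finite. Moreover, $T_0$ is the departure time of $\nu$.

The blocks of two informative packets are disjoint, because such a block contains exactly one success, at its start. We can therefore use the classical argument for the first occurrence of a non-overlapping pattern in a random string \cite{guibas}.

\begin{lemma}\label{lem:pre}
For $s>0$, we have $L_0^*(s)=p\phi(s,0)/[1-X^*(s)+p\phi(s,s)]$.
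\end{lemma}
\begin{proof}
Let $F_n$ be the event that no informative block is contained in $\{0,\dots,n-1\}$. Both $F_n$ and $a_n$ are determined by the inter-arrival times, service times and errors with indices $0,\dots,n-1$. Disjointness of the blocks gives
\[
\{\nu=n\}=F_n\cap\{n\in\Psi\},\qquad F_n=\{n<\nu+N_\nu\}.
\]
Put $U\triangleq\sum_{n\ge0}\E\{e^{-sa_n};F_n\}\le1/(1-X^*(s))$. The event $\{n\in\Psi\}$ and the block of $n$ depend only on indices at least $n$. The first identity and \eqref{eq:hpre} therefore yield
\[
L_0^*(s)=Up\phi(s,0),\qquad \E\{e^{-sa_{\nu+N_\nu}}\}=Up\phi(s,s).
\]
The second identity yields
\[
U(1-X^*(s))=\E\Big\{\sum_{n=0}^{\nu+N_\nu-1}(e^{-sa_n}-e^{-sa_{n+1}})\Big\}=1-Up\phi(s,s).
\]
Solving for $U$ completes the proof.
\end{proof}

\subsection{Computing AoI and PAoI}
\begin{theorem}\label{th:pre}
Under preemptive LCFS with $\PP(S\le X)>0$,
\begin{equation}\label{eq:pre}
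\Delta^*(s)=\frac{X_e^*(s)\,p\phi(s,0)}{1-X^*(s)+p\phi(s,s)},\qquad
\Delta_P^*(s)=\frac{\phi(s,0)}{\phi(0,0)}\cdot\frac{p\phi(s,s)}{1-X^*(s)+p\phi(s,s)}.
\end{equation}
The means are
\[
A^{LCFS,pre}=\E\{X_e\}+\frac{\frac1{p\lambda}-\E\{q^{N-1}Y_N\}}{\phi(0,0)},\qquad
A_P^{LCFS,pre}=\frac{\frac1{p\lambda}+\E\{q^{N-1}\bar S_N\}}{\phi(0,0)}.
\]
\end{theorem}
\begin{proof}
$L_0$ is independent of $X_{-1}$. Substitute Lemma \ref{lem:pre} and \eqref{eq:hpre} into Lemma \ref{lem:age}. For the means, differentiate $L_0^*$ and $h$ at $0$. The derivatives of $\phi$ are finite because $\sum_nq^{n-1}\E\{\bar X_n+\bar S_n\}<\infty$.
\end{proof}

\section{AoI and PAoI under LCFS with Non-Preemptive Priority}\label{sec:non}
Now a service is never interrupted, and a free server selects the newest waiting packet. Old packets can delay new ones repeatedly, since an old packet may enter service whenever no new one is waiting. A direct analysis would track the backlog together with the residual service time. We avoid this by comparing the system with FCFS on the same sample path.

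\subsection{Analyzing a Service Process}
Call each use of the server a \emph{slot}. The policy does not inspect service times, so we may attach them to slots instead of packets. Slot $j$ starts at $u_j$ and ends at $v_j=u_j+S_j$. For $\rho<1$, these are exactly the times in \eqref{eq:lindley}. In the saturated system they form a stationary renewal process.

Call packets of nonnegative index \emph{fresh}, and let $j_0<j_1<\cdots$ be the slots that serve them.

\begin{lemma}\label{lem:slots}
For $n\ge0$ and $i\in\mathbb Z$,
\[
j_n\le n+i\quad\Longleftrightarrow\quad u_{m+i}\ge a_m\ \text{ for all }0\le m\le n.
\]
Moreover, $L_0=v_{j_\Gamma}$, where $\PP(\Gamma=n)=pq^n$ and $\Gamma$ is independent of all arrival and service times.
\end{lemma}
\begin{proof}
A slot serves a fresh packet whenever one is waiting. After $n$ fresh packets have been selected, one is waiting if and only if packet $n$ has arrived. Thus $j_0=\min\{j:u_j\ge0\}$ and
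\[
j_n=\max\big(j_{n-1}+1,\ \min\{j:u_j\ge a_n\}\big).
\]
The equivalence follows by induction. The service order is a function of the arrival and service times. Given these times, the outcomes of slots $j_0,j_1,\dots$ are therefore independent trials with success probability $p$. Let $\Gamma$ count the failures before the first success.
\end{proof}

Let $R\triangleq u_{j_0}$ be the residual service time found by packet $0$. In the saturated system $R\eqd S_e$. For $\rho<1$, let $0=C_0<C_1<\cdots$ be a renewal sequence with increments distributed as $X$, independent of the other variables. Then
\begin{equation}\label{eq:R}
\PP(R>x)=\sum_{k\ge1}\PP(W<C_k<W+S-x),\qquad x\ge0.
\end{equation}
Indeed, $R>x$ means that one slot $-k$, with $k\ge1$, starts before $0$ and ends after $x$. Its start is $u_{-k}=W_{-k}-(X_{-k}+\dots+X_{-1})\eqd W-C_k$, which is independent of $S_{-k}$.

\begin{lemma}\label{lem:hnon}
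For $\rho<1$, and also in the saturated system,
\begin{equation}\label{eq:hnon}
h(s)=(1-qS^*(s))\,\E\{e^{-s(R+B)};\,R<X+M\},
\end{equation}
where $R$, $X$ and $(B,M)$ are independent.
\end{lemma}
\begin{proof}
The event $\{j_0=j\}$ and the value of $R$ on it involve neither $(S_i)_{i\ge j}$ nor $(X_i)_{i\ge0}$. Hence the sums $\bar S_n=S_{j_0}+\dots+S_{j_0+n-1}$ have i.i.d.\ increments, and $R$, $(\bar S_n)_n$ and $(X_i)_{i\ge0}$ are independent.

While packet $0$ waits, slot $j_0+n$ starts at $R+\bar S_n$. The number of packets that overtake packet $0$ is thus
\[
O=\min\{n\ge0:R+\bar S_n<a_{n+1}\}.
\]
Packet $0$ is informative exactly when $O<\infty$, these $O$ packets are lost, and it succeeds. So
\[
h(s)=pS^*(s)H,\qquad H\triangleq\sum_{n\ge0}q^n\E\{e^{-s(R+\bar S_n)};O=n\}.
\]
For an independent $\Gamma$ and $B=\bar S_{\Gamma+1}$, memorylessness gives $\E\{e^{-s(R+B)};O\le\Gamma\}=B^*(s)H$. With $\bar X_n=X_1+\dots+X_n$, the event $\{O\le\Gamma\}$ is $\{R<X_0+M\}$. Since $pS^*/B^*=1-qS^*$, the claim follows.
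\end{proof}

\subsection{Computing AoI and PAoI}
For $\rho<1$, define
\[
J\triangleq\max\{C_k:\ k\ge0,\ C_k\le(W-M)^+\}.
\]
For periodic arrivals, this is $(W-M)^+$ rounded down to a multiple of the period. Write $\Delta^*_{FCFS}$ for the age transform in \eqref{eq:fcfs}.

\begin{theorem}\label{th:non}
Under non-preemptive LCFS with $\rho<1$,
\begin{equation}\label{eq:non}
\Delta^*(s)=\Delta^*_{FCFS}(s)+\rho S_e^*(s)\,\E\{e^{-s(B+W-J)}-e^{-s(B+W)}\}.
\end{equation}
The law of $\Delta_P$ is given by \eqref{eq:peak}, \eqref{eq:hnon} and \eqref{eq:non}, and
\begin{equation}\label{eq:nonpeak}
A_P^{LCFS,non}=\frac1{p\lambda\,\PP(R<X+M)}+\E\{R+B\mid R<X+M\}-\frac q{p\mu}.
\end{equation}
If $X$ and $S$ have finite second moments, then
\begin{equation}\label{eq:gain}
A^{LCFS,non}=A^{FCFS}-\rho\,\E\{J\}.
\end{equation}
In that case the gain $\rho\E\{J\}$ is nondecreasing in $p$ and tends to $0$ as $p\to0$.
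\end{theorem}
\begin{proof}
Since $u_m\ge a_m$ for all $m$, Lemma \ref{lem:slots} gives $j_\Gamma\le\Gamma$. Telescoping over the slots between $j_\Gamma$ and $\Gamma$,
\begin{equation}\label{eq:tele}
e^{-sL_0}=e^{-sv_\Gamma}+\sum_{k\ge1}\mathbf 1_{E_k}\big(e^{-sv_{\Gamma-k}}-e^{-sv_{\Gamma-k+1}}\big),
\end{equation}
where
\[
E_k\triangleq\{j_\Gamma\le\Gamma-k\}=\{u_{m-k}\ge a_m\text{ for }0\le m\le\Gamma\}.
\]
All terms are nonnegative, so we may substitute into \eqref{eq:age} term by term. The first term gives $\Delta^*_{FCFS}(s)$.

Fix $k\ge1$, and build $(B,M)$ from $\Gamma$ and
\[
\bar X_m=a_m,\qquad \bar S_m=S_{-k}+\dots+S_{m-k-1}.
\]
On $E_k$ we have $v_{m-k}>a_m\ge a_{m-k+1}$ for $0\le m\le\Gamma$. By \eqref{eq:lindley}, the slots $-k,\dots,\Gamma-k+1$ then follow one another without idling. Hence, on $E_k$,
\[
u_{m-k}=u_{-k}+\bar S_m\quad(0\le m\le\Gamma),\qquad
v_{\Gamma-k}=u_{-k}+B,\qquad
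v_{\Gamma-k+1}=v_{\Gamma-k}+S_{\Gamma-k+1}.
\]
In particular, $E_k$ implies $u_{-k}\ge M$. The converse holds because $u_{m-k}\ge u_{-k}+\bar S_m$ always. Therefore $E_k=\{u_{-k}\ge M\}$.

Next put $C_i=a_{i-k}-a_{-k}$ for $0\le i\le k$, so that $u_{-k}=W_{-k}-C_k$ and $X_{-1}=C_k-C_{k-1}$. The following are independent, since they use disjoint sets of variables:
\begin{itemize}
\item $W_{-k}$, which uses $(X_i,S_i)_{i<-k}$;
\item $(C_i)_{i\le k}$, which uses $X_{-k},\dots,X_{-1}$;
\item $(B,M)$, which uses $\Gamma$, $(X_i)_{i\ge0}$ and $S_{-k},\dots,S_{\Gamma-k}$.
\end{itemize}
Conditioning on $\Gamma$ shows that $S_{\Gamma-k+1}$ is a copy of $S$ independent of all three. Also, $(1-e^{-sX_{-1}})e^{sC_k}=e^{sC_k}-e^{sC_{k-1}}$. The $k$th term of \eqref{eq:tele} thus contributes
\[
\frac\lambda s(1-S^*(s))\,\E\big\{e^{-s(B+W)}(e^{sC_k}-e^{sC_{k-1}});\ C_k\le W-M\big\}
\]
to $\Delta^*(s)$. The prefactor is $\rho S_e^*(s)$. Each expectation depends only on the laws of the variables, so we may use the same independent $W$, $(B,M)$ and $(C_i)_{i\ge0}$ for every $k$. The sum then telescopes again:
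\begin{equation}\label{eq:tele2}
\sum_{k\ge1}(e^{sC_k}-e^{sC_{k-1}})\mathbf 1_{\{C_k\le W-M\}}=e^{sJ}-1.
\end{equation}
This proves \eqref{eq:non}. Equation \eqref{eq:nonpeak} follows by differentiating \eqref{eq:hnon} at $0$ and using \eqref{eq:peak}.

The expectation in \eqref{eq:non}, divided by $s$, equals $\E\{\int_0^Je^{-s(B+W-y)}dy\}$. Since $J\le W$, it increases to $\E\{J\}\le\E\{W\}$ as $s\downarrow0$. This gives \eqref{eq:gain}.

Finally, $J$ is nonincreasing in $M$, $M$ is nondecreasing in $\Gamma$, and $\Gamma$ is stochastically decreasing in $p$. This proves monotonicity. The walk has positive drift, so $M\to\infty$ in probability as $p\to0$. Dominated convergence then gives $\E\{J\}\to0$.
\end{proof}

In the saturated system, the old packets act as server vacations. The next result has the form of the decomposition for $GI/G/1$ vacation queues \cite{doshi}, and Lemma \ref{lem:slots} gives a direct proof.

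\begin{theorem}\label{th:sat}
Under saturated non-preemptive LCFS, with $\rho\ge1$ and $X$ or $S$ non-lattice,
\begin{equation}\label{eq:sat}
\Delta\eqd X_e+S_e+B+M.
\end{equation}
The law and mean of $\Delta_P$ are given by \eqref{eq:peak}, \eqref{eq:hnon} and \eqref{eq:nonpeak} with $R=S_e$.
\end{theorem}
\begin{proof}
Number the slots so that $j_0=0$. Then $j_\Gamma\ge\Gamma$, and
\[
e^{-sL_0}=\sum_{i\ge0}\mathbf 1_{\{j_\Gamma\le\Gamma+i\}}\big(e^{-sv_{\Gamma+i}}-e^{-sv_{\Gamma+i+1}}\big).
\]
For fixed $i$, build $(B,M)$ from $\Gamma$, $(X_m)_{m\ge0}$ and $(S_m)_{m\ge i}$. This pair is independent of $u_i$. By Lemma \ref{lem:slots}, the $i$th event is $\{u_i\ge M\}$, and $v_{\Gamma+i}=u_i+B$. Stationarity of the slots gives $\sum_{i\ge0}\PP(u_i\in dr)=\mu\,dr$ on $[0,\infty)$. Hence
\[
L_0^*(s)=(1-S^*(s))\,\mu\,\E\Big\{\int_M^\infty e^{-s(r+B)}dr\Big\}=S_e^*(s)\,\E\{e^{-s(B+M)}\}.
\]
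Since $L_0$ is independent of $X_{-1}$, Lemmas \ref{lem:age} and \ref{lem:hnon} finish the proof.
\end{proof}

\section{AoI and PAoI under Retransmission with Preemptive Priority}\label{sec:rtpre}
Under this policy the newest packet is sent repeatedly, with independent service times, until the next arrival replaces it. Assume $\PP(S\le X)>0$. A packet is delivered exactly when its time to first success, a copy of $B$, is at most the next inter-arrival time. The system is therefore error-free preemptive LCFS with service time $B$, a reduction noted for $M/M/1$ in \cite{chen}. Theorem \ref{th:pre} with $p=1$, which is the case solved in \cite[Theorem 26]{inoue}, gives
\begin{equation}\label{eq:rtpre}
h(s)=\E\{e^{-sB};B\le X\},\qquad
\Delta^*(s)=\frac{X_e^*(s)h(s)}{1-\E\{e^{-sX};X<B\}}.
\end{equation}
The law of $\Delta_P$ follows from \eqref{eq:peak}.

\section{AoI and PAoI under Retransmission with Non-Preemptive Priority}\label{sec:rtnon}
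\subsection{Computing AoI and PAoI}
Here every slot carries the newest packet generated by its start, and $X$ or $S$ is non-lattice. The first slot after $a_0$ starts at a time distributed as $S_e$, independently of the arrivals. That slot and all later ones carry fresh packets. The first successful one starts at $S_e+\bar S_\Gamma$ and ends at $L_0=S_e+B$. It carries packet $0$ exactly when it starts before $a_1$. By Lemma \ref{lem:age},
\begin{equation}\label{eq:rtnon}
\Delta\eqd X_e+S_e+B,\qquad
h(s)=\E\{e^{-s(S_e+B)};\,S_e+\bar S_\Gamma<X\},
\end{equation}
and \eqref{eq:peak} gives the law of $\Delta_P$. Sums of independent renewal ages of this kind appear in \cite{yates}.

\subsection{Comparing with LCFS}
The next result measures what is lost when retransmission is unavailable.

\begin{corollary}\label{cor:gap}
Suppose that $X$ or $S$ is non-lattice and that $\sigma^2\triangleq\mathrm{Var}(X)+\mathrm{Var}(S)<\infty$. Let $G(p)\triangleq A^{LCFS,non}-A^{RT,non}$, with LCFS saturated when $\rho\ge1$. As $p\to0$, with the laws of $X$ and $S$ fixed,
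\begin{align*}
G(p)&=\Big(\frac1\lambda-\frac1\mu\Big)\frac1p+O(1)&&\text{if }\rho<1,\\
G(p)&\sim\frac{\sigma}{\sqrt{2p}}&&\text{if }\rho=1,\\
G(p)&\uparrow\E\{\sup_{n\ge0}Y_n\}<\infty&&\text{if }\rho>1.
\end{align*}
\end{corollary}
\begin{proof}
Let $\rho<1$. The maximum in \eqref{eq:fcfsmean} lies between $M$ and $M+W+S$, and $0\le J\le W$. So \eqref{eq:gain} and \eqref{eq:rtnon} give $G(p)=\E\{M\}+O(1)$. By Lemma \ref{lem:walk} and $Y_n^+=Y_n+Y_n^-$,
\[
\E\{M\}=\frac qp\Big(\frac1\lambda-\frac1\mu\Big)+\sum_{n\ge1}\frac{q^n}{n}\E\{Y_n^-\},
\]
and the last sum lies in $[0,\E\{W\}]$.

For $\rho\ge1$, \eqref{eq:sat} and \eqref{eq:rtnon} give $G(p)=\E\{M\}$. If $\rho=1$, the central limit theorem and uniform integrability give $\E\{Y_n^+\}\sim\sigma\sqrt{n/(2\pi)}$. Combine this with Lemma \ref{lem:walk} and $\sum_nq^nn^{-1/2}\sim\sqrt{\pi/p}$. If $\rho>1$, use monotone convergence and the fact that a walk with negative drift and finite variance has an integrable supremum \cite[Ch.~X]{asmussen}.
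\end{proof}

\section{Closed Forms and Numerical Results}\label{sec:num}
\subsection{Poisson Arrivals}
For $s\ge0$, let $\theta=\theta(s)$ be the positive root of
\begin{equation}\label{eq:theta}
\theta=s+\lambda-\lambda qS^*(\theta).
\end{equation}
It exists and is unique because $\theta-\lambda+\lambda qS^*(\theta)$ is convex, negative at $0$, and tends to infinity. Put $b\triangleq S^*(\theta)$, $\theta_0\triangleq\theta(0)$ and $\bar\rho\triangleq\min(\rho,1)$.

\begin{corollary}\label{cor:mg}
In the $M/GI/1$ queue, with $\rho<1$ for FCFS and with non-preemptive LCFS saturated when $\rho\ge1$,
\begin{align*}
\Delta^*_{LCFS,pre}(s)&=\frac{\lambda pb}{s+\lambda pb},\\
\Delta^*_{FCFS}(s)&=B^*(s)\Big[\rho S_e^*(s)W^*(s)+(1-\rho)\frac{\lambda pb}{s+\lambda pb}\Big],\\
\Delta^*_{LCFS,non}(s)&=B^*(s)\Big[\bar\rho S_e^*(s)\Big(1-\frac s\theta\Big)+(1-\bar\rho)\frac{\lambda(1-S^*(s)+pb)}{s+\lambda pb}\Big].
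\end{align*}
The peak distributions follow from \eqref{eq:peak}, with $h(s)$ equal to $pb$, $pW^*(s)S^*(s)$ and $pS^*(s)[1-\bar\rho+\bar\rho S_e^*(\theta)]$, respectively. The mean ages are
\begin{align*}
A^{LCFS,pre}&=\frac1{\lambda pS^*(\theta_0)},\\
A^{FCFS}&=\frac1{p\mu}+\frac{\lambda\E\{S^2\}}{2(1-\rho)}+(1-\rho)A^{LCFS,pre},\\
A^{LCFS,non}&=\frac1{p\mu}+\bar\rho\Big(\E\{S_e\}+\frac1{\theta_0}\Big)+(1-\bar\rho)^2A^{LCFS,pre}.
\end{align*}
\end{corollary}
\begin{proof}
Each arrival during the first service of a busy period starts an independent sub-busy period. Hence $\phi(s,0)=S^*(s+\lambda-\lambda q\phi(s,0))$, and \eqref{eq:theta} gives $\phi(s,0)=b$. The idle time is exponential and independent of the busy period, so $\phi(s,z)=b\lambda/(\lambda+z)$. Theorem \ref{th:pre} gives the first transform.

Put $\kappa\triangleq\theta-s=\lambda(1-qb)$. By \eqref{eq:BM},
\begin{equation}\label{eq:exp}
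\E\{e^{-sB-z(X+M)}\}=B^*(s)\frac{\kappa}{\kappa+z}.
\end{equation}
Thus $X+M$ is exponential with rate $\kappa$ under the weight $e^{-sB}/B^*(s)$. For $\rho<1$, the Pollaczek--Khinchine formula $W^*=(1-\rho)/(1-\rho S_e^*)$ gives $W^*(\theta)=(1-\rho)\theta/(s+\lambda pb)$. Under FCFS, therefore,
\[
\Delta_P^*(s)=B^*(s)\,\E\Big\{e^{-s(W+S)}-\frac s\theta e^{-\theta(W+S)}\Big\}
=B^*(s)\Big[W^*(s)S^*(s)-\frac{(1-\rho)sb}{s+\lambda pb}\Big].
\]
Substitution in \eqref{eq:fcfs} gives the second transform.

For the third with $\rho<1$, let $f(w)$ be $\E\{e^{-sB}(e^{sJ}-1)\}$ with $W$ fixed at $w$. This function is right-continuous. By \eqref{eq:tele2} and \eqref{eq:exp}, for $z>s$,
\[
\int_0^\infty e^{-zw}f(w)\,dw=\frac{\E\{e^{-sB-zM}\}}{z}\cdot\frac{X^*(z-s)-X^*(z)}{1-X^*(z-s)}
=\frac{B^*(s)\,\kappa s}{z(z-s)(z+\kappa)}.
\]
So $f(w)=B^*(s)[\frac\kappa\theta e^{sw}+\frac s\theta e^{-\kappa w}-1]$. The expectation in \eqref{eq:non} is then $B^*(s)[\frac\kappa\theta+\frac s\theta W^*(\theta)-W^*(s)]$, which gives the third transform. For $\rho\ge1$, use \eqref{eq:sat} and \eqref{eq:exp} with $z=s$.

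By \eqref{eq:hnon} and \eqref{eq:exp}, the non-preemptive $h(s)$ is $pS^*(s)R^*(\theta)$. Poisson arrivals see time averages, so $R^*=1-\bar\rho+\bar\rho S_e^*$. The means are the limits of $(1-\Delta^*(s))/s$ as $s\downarrow0$.
\end{proof}

\subsection{Exponential Service Times}
Let $\omega\in[0,1)$ be the root of $\omega=qX^*(\mu-\mu\omega)$. For $\rho<1$, let $\gamma\in(0,1)$ be the root of $\gamma=X^*(\mu-\mu\gamma)$. Both are unique by convexity.

\begin{corollary}\label{cor:gm}
In the $GI/M/1$ queue with $\E\{X^2\}<\infty$,
\[
A^{LCFS,pre}=\E\{X_e\}+\frac q{p\lambda}+\frac1{\mu(1-\omega)}.
\]
If $\rho<1$, then $A^{LCFS,non}=A^{LCFS,pre}+c$ and $A^{FCFS}=A^{LCFS,pre}+c/(1-\gamma)$, where
\[
c\triangleq\frac{\rho(\gamma-\omega)}{\gamma(1-\omega)}\,\E\{Xe^{-\mu(1-\gamma)X}\}.
\]
\end{corollary}
\begin{proof}
Under preemption, fresh packets depart at rate $\mu$ whenever one is present, as in an initially empty FCFS queue. So $L_0\eqd B+M$ and $A^{LCFS,pre}=\E\{X_e\}+\frac1{p\mu}+\E\{M\}$.

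The Wiener--Hopf factorization \cite[Ch.~XVIII]{feller} states that $Y_\Gamma\eqd M-M'$, where $M'\eqd\max_{0\le n\le\Gamma}(-Y_n)$ is independent of $M$. The ascending ladder heights of $-Y$ are exponential with rate $\mu$. Hence $\PP(M'>x)=we^{-\mu(1-w)x}$, where $w=\PP(M'>0)\le q$. Conditioning on the first step gives $w=q\PP(S+M'>X)=qX^*(\mu-\mu w)$, so $w=\omega$. Thus
\[
\E\{M\}=\frac qp\Big(\frac1\lambda-\frac1\mu\Big)+\frac{\omega}{\mu(1-\omega)},
\]
which proves the first formula.

Let $\rho<1$ and $\eta\triangleq\mu(1-\gamma)$. Since $\E\{e^{-\eta Y_1}\}=1$, the factorization gives
\[
m\triangleq\E\{e^{-\eta M}\}=\frac1{\E\{e^{\eta M'}\}}=\frac{\gamma-\omega}{\gamma(1-\omega)}.
\]
In this queue $\PP(W>x)=\gamma e^{-\eta x}$, and $W+S$ is exponential with rate $\eta$ \cite{asmussen}. By \eqref{eq:fcfsmean},
\[
A^{FCFS}-A^{LCFS,pre}=\lambda\E\{X(W+S-X-M)^+\}=\frac{\lambda m}{\eta}\E\{Xe^{-\eta X}\}=\frac c{1-\gamma}.
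\]
Also,
\[
\rho\E\{J\}=\rho\sum_{k\ge1}\E\{C_k-C_{k-1};\,C_k+M\le W\}
=\rho\gamma m\sum_{k\ge1}\gamma^{k-1}\E\{Xe^{-\eta X}\}=\frac{\gamma c}{1-\gamma}.
\]
Now apply \eqref{eq:gain}.
\end{proof}

\subsection{Numerical Values}
Table \ref{tab} evaluates the formulas above at $\lambda=1$, $\mu=2$ and $p=3/8$. No simulation is involved. The ranking of the policies depends on the service distribution. Among the three policies without retransmission, preemptive LCFS is the best for $M/M/1$ and the worst for $M/D/1$.

\begin{table}[ht]
\centering
\caption{Mean AoI for $\lambda=1$, $\mu=2$, $p=3/8$.}\label{tab}
\begin{tabular}{c|ccccc}
 & FCFS & LCFS, pre & LCFS, non & RT, pre & RT, non\\\hline
$M/M/1$ & 3.50 & 3.33 & 3.42 & 2.33 & 2.83\\
$M/D/1$ & 3.31 & 3.45 & 3.29 & 2.73 & 2.58\\
$D/M/1$ & 2.79 & 2.72 & 2.78 & 1.83 & 2.33
\end{tabular}
\end{table}

The $M/M/1$ row also provides a check. There $\theta_0=\gamma=1/2$ and $\omega=1/4$, and Corollaries \ref{cor:mg} and \ref{cor:gm} both give $7/2$, $10/3$ and $41/12$ for the first three entries. The corresponding mean peaks from \eqref{eq:peak} are $11/3$, $23/6$ and $199/54$, which agree with the formulas of \cite{chen}. At $p=1$, the FCFS formulas in the two corollaries reduce to those of \cite[Theorem 17]{inoue}.

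\section{Conclusion}\label{sec:concl}
The mean PAoI formulas of \cite{chen} for the $M/M/1$ queue extend to the distributions of both AoI and PAoI in the stationary $GI/GI/1$ queue, under the conditions stated for each policy. Preemptive LCFS reduces to the first occurrence of a non-overlapping block of packets. Stable non-preemptive LCFS differs from FCFS by an exact correction term, obtained by running both policies on the same service slots. The analysis uses independent errors throughout, and correlated errors are left for future work.

\end{document}
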